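\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\textup{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pop}{\mathscr{R}}
\newcommand{\emp}{\widehat{\mathscr{R}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\comp}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{One generalization bound for all moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a PAC-Bayes inequality between the distributions of the training
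loss and the test loss, valid for every non-negative loss with a finite risk.
It yields a risk bound under every family of convex moment conditions
simultaneously. A finite-sample converse shows that each of these bounds is
the best possible function of the training loss distribution and the relative
entropy, up to an additive overhead in the latter. We determine the exact
order of the overhead needed to cover all conditions at once. For a bounded
$p$-th moment, the result sharpens a theorem of Rodr\'iguez-G\'alvez,
Rivasplata, Thobaben, and Skoglund. Up to logarithms, the certified
generalization gap falls from $n^{-(p-1)/(2p-1)}$ to
$n^{-\min\{1/2,\,1-1/p\}}$. At zero empirical risk, the leading constant
$p/(p-1)$ becomes the optimal constant $1$.
\end{abstract}

\section{Introduction}

A learner receives a training set $S=(Z_1,\dots,Z_n)$ of independent instances
with a common law $\bP_Z$ and returns a hypothesis $W\in\mathcal W$. A jointly
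measurable loss $\ell:\mathcal W\times\mathcal Z\to\bR_+=[0,\infty)$ defines
the population risk $\pop(w)=\bE\ell(w,Z)$ and the empirical risk
$\emp(w,S)=\frac1n\sum_i\ell(w,Z_i)$. The aim is to bound the population risk
using the training losses. For unbounded losses this needs some information
about the tails. We ask for the best bound that a given piece of information
allows.

\subsection{PAC-Bayesian bounds}

Fix a data-independent prior $\bQ_W$ and $\beta\in(0,1)$. For a posterior
$\bP_W^S$, write $\bE^S$ for the expectation given $S$, and set
\[
 \pop=\bE^S\pop(W),\quad \emp=\bE^S\emp(W,S),\quad
 \D=\D(\bP_W^S\Vert\bQ_W),\quad K=\D+\log\tfrac1\beta .
\]
We only consider posteriors with $\D<\infty$. Let $\emp_t$ be the analogue of
$\emp$ for the clipped loss $\min\{\ell,t\}$. For $p>1$, put $q=1-1/p$.

Suppose that $\bE\ell(w,Z)^p\le m_p$ for all $w$. Using Alquier's truncation
method~\cite{alquier}, Rodr\'iguez-G\'alvez et al.~\cite[Theorem 2]{source}
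give the following bound at confidence $1-\beta$:
\begin{equation}\label{eq:source}
 \pop\le\kappa_1\emp_{t^\star}+\frac{p}{p-1}\,m_p^{1/p}u^{q},
 \qquad u=\kappa_2\frac{\comp'}{n}+\kappa_3,\qquad t^\star=(m_p/u)^{1/p}.
\end{equation}
Here $\comp'=1.1\D+\log(10e\pi^2\xi(n)/\beta)$ with
$\xi(n)\in[\sqrt n,2+\sqrt{2n}]$. The coefficients are
$\kappa_1=c\gamma\log\frac{\gamma}{\gamma-1}$, $\kappa_2=c\gamma$, and
$\kappa_3=\gamma(1-c+c\log c)$, for $c\in(0,1]$ and $\gamma>1$. The printed
theorem replaces losses above $t^\star$ by zero. That form can fail
(Appendix~\ref{app:examples}), so we quote the clipped form.

The rate $n^{-q}$ in~\eqref{eq:source} is obtained with $c=1$, and then
$\kappa_1\ge1+\frac1{2\gamma}$. If $\emp_{t^\star}$ is of order one, the best
$\gamma$ therefore leaves a gap of order $(\comp'/n)^{(p-1)/(2p-1)}$. For $p=2$
this is a cube root.

Square-root PAC-Bayes bounds are known in terms of a population second
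moment~\cite{rivasplata,haddouche,chugg,more}, and Casado et al.~\cite{casado}
give a bound in terms of the population Cram\'er transform. For $p\le2$, the
deviation $m_p^{1/p}(\log(1/\beta)/(qn))^q$ was obtained by
Aminian~\cite{aminian} and extended to Rademacher bounds in~\cite{eshima}. For a
single mean and $p>2$, the intervals of~\cite{ramdas} adapt to the variance. The
optimality results in~\cite{foong,hellstrom} concern bounds derived from a
convex comparator of $\emp$ and $\pop$.

The closest work optimizes the mean over a relative entropy ball around the
empirical distribution~\cite{honda,vanparys}. Van Parys et al.~\cite{vanparys}
prove that this is optimal in the large deviations limit. Agrawal, Juneja, and
Koolen~\cite{ajk} obtain a finite-sample bound for one distribution under one
moment condition. For bounded variables, there is a PAC-Bayes bound of this
type due to Jang et al.~\cite{jang}, and a tail bound with no overhead due to
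Ming et al.~\cite{ming}. These finite-sample results use test functions with
one or two parameters. We control all convex test functions at once.

\subsection{Contributions}

\begin{itemize}
\item We prove one inequality that gives a risk bound under every family of
convex moment conditions (Theorem~\ref{th:main}).
\item For all $p>1$ simultaneously, it implies
$\pop\le\emp+(2\widehat V\eps)^{1/2}+m_p^{1/p}\eps^{q}$, where $\widehat V$ is
the empirical variance, and $\eps=(1+o(1))K/n$ when $K\gg\log n$
(Theorem~\ref{th:moment}).
\item We prove a converse for every moment condition, sample size, and training
loss distribution (Theorem~\ref{th:converse}). We also show that the overhead in
Theorem~\ref{th:main} has the optimal order (Theorem~\ref{th:overhead}).
\item We sharpen the bounded variance theorem of~\cite{source} and correct its
hypothesis (Section~\ref{sec:variance}).
\end{itemize}

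\section{The convex order method}

For a measure $\nu$ on $\bR_+$, write $\nu(f)=\int f\,\dd\nu$, so that $\nu(x)$
is its mean. For two laws, $\nu\preceq\mu$ denotes the \emph{convex order}: they
have the same finite mean, and $\nu(\Phi)\le\mu(\Phi)$ for every continuous
convex $\Phi$.

Let $\mu_w$ be the law of $\ell(w,Z)$ and let
$\hmu_w=\frac1n\sum_i\delta_{\ell(w,Z_i)}$. Their posterior averages
$\mu=\bE^S\mu_W$ and $\hmu=\bE^S\hmu_W$ are the laws of the test loss and of the
training loss. They have means $\pop$ and $\emp$. Define
\begin{equation}\label{eq:comp}
 \comp=\min_{\theta\in\{2,3,\dots\}}\frac{\theta}{\theta-1}
 \Big(K+2\sqrt\theta\log(en)+5\theta\Big),\qquad \eps=\frac{\comp}{n}.
\end{equation}
The choice $\theta=1+\lceil\min\{\sqrt K,(K/\log(en))^{2/3}\}\rceil$ shows that
\begin{equation}\label{eq:order}
 \comp=K+O\big(\sqrt K+K^{1/3}\log^{2/3}(en)+\log(en)\big).
\end{equation}

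\begin{theorem}\label{th:main}
For every non-negative loss, with probability at least $1-\beta$, the following
holds simultaneously for all posteriors with $\pop<\infty$. There is a law $\nu$
on $\bR_+$ such that
\[
 \nu\preceq\mu\qquad\text{and}\qquad\D(\hmu\Vert\nu)\le\eps .
\]
\end{theorem}

One cannot take $\nu=\mu$, since $\D(\hmu\Vert\mu)$ is infinite already for a
single hypothesis with a continuous loss distribution. However, $\nu$ has mean
$\pop$ and satisfies every convex moment bound that $\mu$ satisfies.

Call a set $\cN$ of laws with finite means a \emph{moment class} if
$\nu\preceq\nu'\in\cN$ implies $\nu\in\cN$. Examples are given by upper bounds on
raw or absolute central moments, on Orlicz norms, on the cumulant generating
function, or on the integrated tail $t\mapsto\nu((x-t)_+)$, and by any
intersection of these. For a law $\rho$ and $r\in\bR$, let
\[
 U_\cN(\rho,r)=\sup\{\nu(x):\nu\in\cN,\ \D(\rho\Vert\nu)\le r\},
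\]
with $\sup\emptyset=-\infty$. On the event of Theorem~\ref{th:main},
\begin{equation}\label{eq:class}
 \pop\le U_\cN(\hmu,\eps)\quad
 \text{for all posteriors and all moment classes }\cN\ni\mu .
\end{equation}
Conditions of the form $\sup_w\bE\Phi(\ell(w,Z))\le m$ pass to $\mu$ by
averaging. Centered conditions must be imposed on $\mu$ itself.

\subsection{Two lemmata}

Let $\cG$ be the set of continuous convex $g:\bR_+\to\bR$ with $\inf g>0$.
Consider the likelihood ratio statistic
\begin{equation}\label{eq:L}
 L(w,S)=n\sup_{g\in\cG}\big\{\hmu_w(\log g)-\log\mu_w(g)\big\}\ \ge0 .
\end{equation}
Each $g\in\cG$ is an increasing limit of members of $\cG$ that are maxima of
finitely many rational affine functions. So the supremum may be taken over a
countable set, and $L$ is jointly measurable. The main step is a bound on $L$
that does not depend on the loss distribution.

\begin{lemma}\label{lem:mgf}
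For every $w$ and every $\theta>1$,
\[
 \bE\,e^{(1-1/\theta)L(w,S)}\le\theta\exp\big(2\sqrt\theta\log(en)+4\theta\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:mgf}. After a quantile transform, a convex
function has two monotone pieces. Each piece is controlled by the convex
minorant of a random walk, whose faces behave like the cycles of a random
permutation. Groeneboom and Pyke~\cite{gp} used this representation to find the
limit laws of statistics for monotone densities. We use it for exponential
moments at finite $n$.

The second lemma, proved in Appendix~\ref{app:dual}, is a version of the convex
duality in~\cite{honda,ajk} that allows infinitely many constraints.

\begin{lemma}\label{lem:dual}
Let $\rho$ be a law on $\bR_+$ and let $R,r\ge0$. Let $\cF$ be a family of
continuous non-negative functions, containing some $\Phi_0$ with
$\Phi_0(x)/x\to\infty$, and let $m_\Phi\in[0,\infty)$ for $\Phi\in\cF$. Suppose
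that
\[
 e^{\rho(\log g)-r}\le\langle g\rangle\coloneqq a+bR+\sum_jc_jm_{\Phi_j}
\]
for every finite sum $g=a+bx+\sum_jc_j\Phi_j$ with $\Phi_j\in\cF$, $c_j\ge0$,
and $\inf g>0$. Then some law $\nu$ satisfies $\D(\rho\Vert\nu)\le r$,
$\nu(x)=R$, and $\nu(\Phi)\le m_\Phi$ for all $\Phi\in\cF$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}

Let
\[
 M(w,S)=\sum_{\theta=2}^\infty
 \exp\big((1-\tfrac1\theta)L(w,S)-2\sqrt\theta\log(en)-5\theta\big).
\]
Lemma~\ref{lem:mgf} gives $\bE M(w,S)\le\sum_{\theta\ge2}\theta e^{-\theta}<1$.
By Markov's inequality, $\int M(w,S)\,\dd\bQ_W(w)\le1/\beta$ with probability at
least $1-\beta$. On this event, apply the Donsker--Varadhan inequality to each
summand. For every posterior and every $\theta$,
\[
 (1-\tfrac1\theta)\,\bE^SL(W,S)\le K+2\sqrt\theta\log(en)+5\theta ,
\]
and hence $\bE^SL(W,S)\le\comp$. For $g\in\cG$, we have
$\hmu_w(\log g)\le\log\mu_w(g)+L(w,S)/n$. Averaging over the posterior and using
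Jensen's inequality gives
\[
 \hmu(\log g)\le\log\mu(g)+\eps\qquad\text{for all }g\in\cG .
\]
Let $\cF$ consist of all continuous, convex, non-negative, $\mu$-integrable
functions. As $\pop<\infty$, it has a superlinear member by the de la Vall\'ee
Poussin theorem. Apply Lemma~\ref{lem:dual} with $\rho=\hmu$, $R=\pop$,
$r=\eps$, and $m_\Phi=\mu(\Phi)$. Every continuous convex function becomes
non-negative after adding an affine one, so the resulting law satisfies
$\nu\preceq\mu$. \qed

\section{Losses with a bounded moment}

Write $U_p$ for $U_\cN$ when $\cN=\{\nu:\nu(x^p)\le m_p\}$. This is the index
of~\cite{ajk}, restricted to $\bR_+$. Let $\widehat V_t$ be the variance of
$\min\{x,t\}$ under $\hmu$. It is at most the variance $\widehat V$ of $\hmu$.

\begin{theorem}\label{th:moment}
With probability at least $1-\beta$, simultaneously for all posteriors, all
$p>1$, and all $m_p\in(0,\infty)$ with $\bE^S\ell(W,Z)^p\le m_p$,
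\begin{equation}\label{eq:closed}
 \pop\le U_p(\hmu,\eps)\le
 \emp_t+\sqrt{2\widehat V_t\,\eps}+m_p^{1/p}\eps^{q},
 \qquad\text{where } t=q\,(m_p/\eps)^{1/p}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is~\eqref{eq:class}. For the second, let $\nu$ be feasible
for $U_p(\hmu,\eps)$. Let $f$ and $h$ be the densities of $\hmu$ and $\nu$ with
respect to $\hmu+\nu$. The function $k=f\log(f/h)-f+h$ is non-negative and has
integral at most $\eps$. We claim that
\[
 -\sqrt{2fk}\le h-f\le\sqrt{2fk}+k .
\]
The upper inequality is the scalar form of the mixed-rate bound of~\cite{more}.
If $f=0$, then $k=h$ and the claim is clear. Otherwise $k=fJ(v)$, where $v=h/f$
and
\begin{equation}\label{eq:J}
 J(v)\coloneqq v-1-\log v .
\end{equation}
The claim then follows from $J(v)\ge(1-v)^2/2$ for $v\le1$ and
$J(v)\ge(\log v)^2/2$ for $v\ge1$.

Put $\varphi=\min\{x,t\}$. By the claim and the Cauchy--Schwarz inequality,
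\[
 \nu(\varphi)-\emp_t=\int(\varphi-\emp_t)(h-f)
 \le\int|\varphi-\emp_t|\sqrt{2fk}+t\int k
 \le\sqrt{2\widehat V_t\eps}+t\eps .
\]
Thus, for every $t>0$,
\begin{equation}\label{eq:tail}
 \nu(x)\le\emp_t+\sqrt{2\widehat V_t\eps}+t\eps+\nu((x-t)_+).
\end{equation}
Maximizing $(x-t)/x^p$ gives $(x-t)_+\le\frac1p(q/t)^{p-1}x^p$, which is the
constant in Alquier's truncation~\cite{alquier}. At the stated $t$, the last two
terms of~\eqref{eq:tail} sum to at most $(q+\frac1p)m_p^{1/p}\eps^q$.
\end{proof}

In the resulting bound on $\pop$, one may replace $\widehat V_t$ by the smaller
quantity $\bE^S\Var_{\hmu_W}(\min\{x,t\})$. Indeed, Lemma~\ref{lem:dual} gives a
law $\nu_w\preceq\mu_w$ with $\D(\hmu_w\Vert\nu_w)\le L(w,S)/n$ for almost every
$w$. Apply~\eqref{eq:tail} to this pair, bound $\nu_w((x-t)_+)$ by
$\mu_w((x-t)_+)$, and average using the Cauchy--Schwarz inequality.

The gap is of order $\eps^{\min\{1/2,q\}}$ whatever the empirical variance. For
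$p\le2$ and $y\ge0$, we have $e^{-y}\le1-y+y^p/p$; see~\cite[Eq.~(5)]{eshima}.
The Donsker--Varadhan inequality for $-\lambda x$ then gives
$\nu(x)-\emp\le\eps/\lambda+\lambda^{p-1}m_p/p$. Optimizing $\lambda>0$ yields
$U_p(\hmu,\eps)\le\emp+m_p^{1/p}(\eps/q)^q$, a PAC-Bayes form of the bound
in~\cite{aminian}. For $p>2$, use $\nu(x^2)\le m_p^{2/p}$.

\subsection{Evaluating the bound}

When its feasible set is non-empty, $U_p$ is given by a two-parameter program:
\[
 U_p(\rho,r)=\inf_{a,b}\Big\{a+bm_p-\exp\big(\rho(\log(a+bx^p-x))-r\big)\Big\},
\]
where $\inf_{x\ge0}(a+bx^p-x)>0$. The Donsker--Varadhan inequality gives
``$\le$''. For ``$\ge$'', apply Lemma~\ref{lem:dual} with $\cF=\{x^p\}$ and $R$
equal to the infimum. If the coefficient of $x$ in $g$ is negative, the
hypothesis of the lemma follows by rescaling. Otherwise any feasible $\nu$ gives
$e^{\rho(\log g)-r}\le\nu(g)\le\langle g\rangle$.

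\subsection{Comparison with the truncation method}

If a single order $p$ is fixed in advance, the mixture argument of~\cite{ajk}
can replace Lemma~\ref{lem:mgf} and gives a smaller overhead.

\begin{proposition}\label{prop:one}
Fix $p>1$ and suppose that $\bE\ell(w,Z)^p\le m_p$ for all $w$. With probability
at least $1-\beta$, \eqref{eq:closed} holds for all posteriors with
$\eps=(K+1+2\log(n+1))/n$.
\end{proposition}

\begin{proof}
Let $L_p$ be~\eqref{eq:L} restricted to the span of $1,x,x^p$. The corresponding
functions $g$ with $\mu_w(g)=1$ form a bounded convex set
$\mathcal H\subset L^1(\mu_w)$ of dimension at most two. Their values at the
sample are almost surely all well defined, because the span has finite
dimension. The uniform average of $\prod_ih(\ell(w,Z_i))$ over $h\in\mathcal H$
has expectation one. For $g\in\mathcal H$, the subset $(ng+\mathcal H)/(n+1)$
has relative volume at least $(n+1)^{-2}$, and on it the product is at least
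$e^{-1}\prod_ig(\ell(w,Z_i))$. Hence $\bE e^{L_p}\le e(n+1)^2$. Repeat the proof
of Theorem~\ref{th:main} with $M=e^{L_p-1}/(n+1)^2$ and $\cF=\{x^p\}$.
\end{proof}

The bound $U_p(\hmu,\eps)$ is at most the right side of~\eqref{eq:source}, for
all $c$ and $\gamma$, as soon as
\begin{equation}\label{eq:dom}
 n\eps\le q^{-1/q}\,\comp' .
\end{equation}
To see this, let $\nu$ be feasible and $\varphi=\min\{x,t\}$. The
Donsker--Varadhan inequality for $\log(1-\varphi/(\gamma t))$ and the concavity
of the logarithm give $\nu(\varphi)\le\gamma t(1-e^{-y})$, where
$y=\eps+(\emp_t/t)\log\frac\gamma{\gamma-1}$. As in~\cite{more}, use
$1-e^{-y}\le cy+1-c+c\log c$ to obtain
\[
 \nu(x)\le\kappa_1\emp_t+t(\kappa_2\eps+\kappa_3)+\tfrac1p(q/t)^{p-1}m_p .
\]
Under~\eqref{eq:dom}, $\kappa_2\eps+\kappa_3\le\bar u\coloneqq q^{-1/q}u$. Take
$t=q(m_p/\bar u)^{1/p}\le t^\star$. The last two terms then sum to at most
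$m_p^{1/p}\bar u^q=m_p^{1/p}u^q/q$, as required.

Now $\comp'\ge K+0.1\D+5+\frac12\log n$, and $q^{-1/q}\ge4$ for $p\le2$. So
Proposition~\ref{prop:one} satisfies~\eqref{eq:dom} always when $p\le2$, and for
every $p$ when $\D\ge15\log n$. In the remaining range its complexity term is at
most $4\comp'$. There, \eqref{eq:source} can be better by a constant factor, for
instance at zero empirical risk, while the improved rate for the gap still
holds.

\section{Optimality of the bounds}

Fix $n$, $\beta$, and a set $\cN$ of laws. Call a function $B$ \emph{valid} if
$\pop\le B(\hmu,\D)$ with probability at least $1-\beta$, for every prior, every
posterior, and every problem in which all $\mu_w$ equal one law in $\cN$. The
function may depend on $n$, $\beta$, and $\cN$. This covers all bounds computed
from $\D$ and posterior averages of transformed training losses, however they
are proved. The bound~\eqref{eq:source} has this form.

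\begin{theorem}\label{th:converse}
Let $B$ be valid, let $\rho$ be a law on $\bR_+$, and let $d\ge0$.
\begin{enumerate}
\item[(i)] $B(\rho,d)\ge U_\cN(\rho,d/n)$.
\item[(ii)] If $\beta\le1/2$ and $\rho$ has $k$ atoms with masses in
$\frac1n\mathbb N$ that sum to one, then
\[
 B(\rho,d)\ge U_\cN\Big(\rho,\ \frac{d+\log(1/\beta)-\log(4(n+1)^{k-1})}{n}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\nu\in\cN$ with $s\coloneqq d-n\D(\rho\Vert\nu)\ge0$, and let $F$ be
its quantile function. Let $Z=(A,V)$ be uniform on $\{1,\dots,N\}\times[0,1)$.
Let the prior be uniform on the vectors $w=(w_0,\dots,w_N)\in[0,1)^{N+1}$, and
define
\[
 \ell(w,(a,v))=F\big((w_a+v)\bmod1\big).
\]
Then $\mu_w=\nu$ for every $w$. For large $N$, the indices $A_1,\dots,A_n$ are
distinct with probability greater than $\beta$. Given such a sample, the $n$
training losses are independent with law $\nu$ under the prior. Choose the
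posterior with density
\[
 e^s\,\mathbf 1\{w_0<e^{-s}\}\prod_{i=1}^n\frac{\dd\rho}{\dd\nu}(\ell(w,Z_i)).
\]
It has $\hmu=\rho$, $\D=d$, and $\pop=\nu(x)$. Hence $B(\rho,d)\ge\nu(x)$.

(ii) Let $\nu$ be feasible. Take $N=\lfloor e^d\rfloor\ge e^d/2$ hypotheses with
a uniform prior, $\bP_Z=\nu^{\otimes N}$, and $\ell(w,z)=z_w$. By the method of
types, the independent events $\{\hmu_w=\rho\}$ each have probability at least
$(n+1)^{1-k}e^{-n\D(\rho\Vert\nu)}\ge4\beta e^{-d}$. One of them occurs with
probability at least $1-e^{-2\beta}>\beta$. Select that hypothesis, and raise
$\D$ from $\log N$ to $d$ with an unused coordinate as in (i).
\end{proof}

For every moment class, then, $U_\cN(\hmu,\comp/n)$ is valid, and no valid bound
is below $U_\cN(\hmu,\D/n)$ at any point. If $\cN$ is convex and contains
$\hmu$, then $U_\cN(\hmu,\cdot)$ is concave and equals $\emp$ at zero. So for
$\D>0$ and every valid $B$,
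\[
 U_\cN(\hmu,\comp/n)-\emp\le\frac{\comp}{\D}\,\big(B(\hmu,\D)-\emp\big).
\]
The factor $\comp/\D$ tends to one when $\D/\log(en/\beta)\to\infty$.

The constants in~\eqref{eq:closed} are also sharp, as the range
$\log n\ll\D\ll n$ shows. H\"older's inequality, with equality for a two-point
law, gives $U_p(\delta_0,r)=m_p^{1/p}(1-e^{-r})^q$. So the constant $1$ in the
last term cannot be lowered. Next let $\rho$ have bounded support, variance
$V>0$, and $\rho(x^p)<m_p$. The laws $\dd\nu=(1+\lambda(x-\rho(x)))\,\dd\rho$
have mean $\rho(x)+\lambda V$, and
$\D(\rho\Vert\nu)=\lambda^2V/2+O(\lambda^3)$. Therefore
$U_p(\rho,r)\ge\rho(x)+(1-o(1))\sqrt{2Vr}$ as $r\to0$. So for $p>2$ the constant
$\sqrt2$ cannot be lowered.

Finally, each term of the overhead~\eqref{eq:order} is needed in a statement
that covers all moment classes. The proof is in Appendix~\ref{app:overhead}.

\begin{theorem}\label{th:overhead}
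There are absolute constants $c_0,n_0>0$ with the following property. Let
$n\ge n_0$, $\beta\le1/2$, and $0\le d\le n$. Suppose that
Theorem~\ref{th:main} holds with $\D+\omega$ in place of $\comp$, for all
problems with losses in $[0,1]$ and all posteriors with $\D\le d$. Then the
number $\omega$ satisfies
\[
 \omega\ge c_0\big(\sqrt d+d^{1/3}\log^{2/3}n+\log n\big).
\]
\end{theorem}

\section{Losses with a bounded variance}\label{sec:variance}

The bound in~\cite[Theorem 5]{source} is
$\pop\le[1-2\sqrt u]_+^{-1}(\kappa_1\emp+2\sqrt{\sigma^2u})$, with $u$ as
in~\eqref{eq:source}. With $\eps$ from~\eqref{eq:comp}, Theorem~\ref{th:main}
removes $\kappa_1$ and the square root in the prefactor.

\begin{theorem}\label{th:variance}
With probability at least $1-\beta$, for all posteriors with $\eps<3$ and
$\Var^S(\ell(W,Z))\le\sigma^2<\infty$,
\[
 \pop\le(1-\eps/3)^{-1}\big(\emp+\sqrt{2\sigma^2\eps}\big).
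\]
\end{theorem}

\begin{proof}
Under the law $\nu$ of Theorem~\ref{th:main}, the variable $\pop-x$ is centered,
is at most $\pop$, and has variance at most $\sigma^2$. The Donsker--Varadhan
inequality and Bernstein's bound on the cumulant generating
function~\cite[Chapter 2]{blm} give
\[
 \lambda(\pop-\emp)\le\eps+\frac{\lambda^2\sigma^2}{2(1-\lambda\pop/3)},
 \qquad 0<\lambda<3/\pop .
\]
Optimizing $\lambda$ yields $\pop-\emp\le\sqrt{2\sigma^2\eps}+\pop\eps/3$.
\end{proof}

The variance here is taken over both $W$ and $Z$. The statement
in~\cite{source} assumes only $\sup_w\Var\ell(w,Z)\le\sigma^2$, which does not
control the variance of $\pop(W)$. Under that assumption alone, no finite-valued
function of $(\hmu,\D)$ bounds $\pop$ (Appendix~\ref{app:examples}).

\section{Extension of the results}

For a single draw from a fixed algorithm, we use the change of measure
of~\cite{rivasplata,source}. The variable
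$M(W,S)/\frac{\dd\bP_W^S}{\dd\bQ_W}(W)$ has expectation at most one. So
$L(W,S)\le\comp$ with probability at least $1-\beta$ over $(S,W)$, where $\D$ is
replaced by the positive part of $\log\frac{\dd\bP_W^S}{\dd\bQ_W}(W)$.
Theorems~\ref{th:main}, \ref{th:moment}, and~\ref{th:variance} follow with
$\hmu_W$ and $\mu_W$ in place of $\hmu$ and $\mu$. Here a variance bound for each
hypothesis does suffice.

In expectation there is no overhead. Convexity and data processing, applied to
one instance at a time as in~\cite{bu}, give
$\D(\bE\hmu\Vert\bE\mu)\le r\coloneqq\frac1n\sum_i\textup{I}(W;Z_i)$. Hence
$\bE\pop\le U_\cN(\bE\hmu,r)$ whenever $\bE\mu\in\cN$, and the closed forms above
hold with $\bE\hmu$ and $r$ in place of $\hmu$ and $\eps$.

\begin{thebibliography}{99}
\bibitem{source} B. Rodr\'iguez-G\'alvez, O. Rivasplata, R. Thobaben, and
M. Skoglund, ``A note on generalization bounds for losses with finite moments,''
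arXiv:2403.16681, 2024.
\bibitem{alquier} P. Alquier, ``Transductive and inductive adaptative inference
for regression and density estimation,'' Ph.D. thesis, Univ. Paris 6, 2006.
\bibitem{rivasplata} O. Rivasplata, I. Kuzborskij, C. Szepesv\'ari, and
J. Shawe-Taylor, ``PAC-Bayes analysis beyond the usual bounds,'' NeurIPS, 2020.
\bibitem{haddouche} M. Haddouche and B. Guedj, ``PAC-Bayes generalisation bounds
for heavy-tailed losses through supermartingales,'' TMLR, 2023.
\bibitem{chugg} B. Chugg, H. Wang, and A. Ramdas, ``A unified recipe for deriving
(time-uniform) PAC-Bayes bounds,'' JMLR, vol. 24, 2023.
\bibitem{more} B. Rodr\'iguez-G\'alvez, R. Thobaben, and M. Skoglund, ``More
PAC-Bayes bounds: From bounded losses, to losses with general tail behaviors, to
anytime validity,'' JMLR, vol. 25, 2024.
\bibitem{casado} I. Casado, L. A. Ortega, A. P\'erez, and A. R. Masegosa,
``PAC-Bayes-Chernoff bounds for unbounded losses,'' NeurIPS, 2024.
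\bibitem{aminian} G. Aminian, ``Generalization bounds under heavy-tailed
losses,'' AISTATS, 2026.
\bibitem{eshima} H. Eshima, A. R. Esposito, and A. Paudice, ``A one-sided
McDiarmid-type inequality for heavy tails via reverse KL tensorization,''
arXiv:2610.21103, 2026.
\bibitem{ramdas} A. Ramdas and D. Martinez-Taboada, ``Gaussian-efficient
nonasymptotic confidence sets for unbounded means,'' arXiv:2610.42058, 2026.
\bibitem{foong} A. Foong, W. Bruinsma, D. Burt, and R. Turner, ``How tight can
PAC-Bayes be in the small data regime?'' NeurIPS, 2021.
\bibitem{hellstrom} F. Hellstr\"om and B. Guedj, ``Comparing comparators in
generalization bounds,'' AISTATS, 2024.
\bibitem{honda} J. Honda and A. Takemura, ``An asymptotically optimal bandit
algorithm for bounded support models,'' COLT, 2010.
\bibitem{vanparys} B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, ``From data
to decisions: Distributionally robust optimization is optimal,'' Management
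Science, vol. 67, 2021.
\bibitem{ajk} S. Agrawal, S. Juneja, and W. M. Koolen, ``Regret minimization in
heavy-tailed bandits,'' COLT, 2021.
\bibitem{jang} K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona, ``Tighter
PAC-Bayes bounds through coin-betting,'' COLT, 2023.
\bibitem{ming} J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith,
``Combining e-values using demi-supermartingales,'' arXiv:2603.10329, 2026.
\bibitem{gp} P. Groeneboom and R. Pyke, ``Asymptotic normality of statistics
based on the convex minorants of empirical distribution functions,'' Ann.
Probab., vol. 11, 1983.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration
Inequalities}. Oxford Univ. Press, 2013.
\bibitem{bu} Y. Bu, S. Zou, and V. V. Veeravalli, ``Tightening mutual
information-based bounds on generalization error,'' IEEE J. Sel. Areas Inf.
Theory, vol. 1, 2020.
\bibitem{ap} J. Abramson and J. Pitman, ``Concave majorants of random walks and
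related Poisson processes,'' Combin. Probab. Comput., vol. 20, 2011,
arXiv:1011.3262.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

Let $E_1,E_2,\dots$ be independent standard exponential variables with partial
sums $\Sigma_k$. Let $Y_k=kJ(\Sigma_k/k)$, with $J$ as in~\eqref{eq:J}. For
positive $e_1,\dots,e_k$, let $\bar e_1\le\dots\le\bar e_k$ be the slopes, on
the $k$ unit intervals, of the greatest convex minorant of the points
$(i,e_1+\dots+e_i)$, $0\le i\le k$. Put $T(e_1,\dots,e_k)=\sum_iJ(\bar e_i)$,
with $T=0$ for $k=0$.

We use the following result, which goes back to Sparre Andersen and Spitzer;
see~\cite[Theorems 1 and 2]{ap}. Consider a walk of $j$ i.i.d. steps with a
continuous law. The unordered lengths of the faces of its convex minorant are
distributed as the cycle lengths of a uniform permutation of $j$ elements. Given
the lengths, the unordered faces can be generated by drawing their increments
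independently, that of a face of length $k$ as a sum of $k$ steps. Consequently,
\begin{equation}\label{eq:cycles}
 T(E_1,\dots,E_j)\overset{\mathrm d}{=}\sum_{\text{cycles }C}Y^{C},
\end{equation}
where, given the permutation, the $Y^C$ are independent and distributed as
$Y_{|C|}$.

\emph{Step 1: reduction to two walks.} If $h_1\ge\dots\ge h_k>0$, summation by
parts gives $\sum_ih_ie_i\ge\sum_ih_i\bar e_i$, because the minorant lies below
the walk and has the same endpoints. Also $\sum_ie_i=\sum_i\bar e_i$ and
$\sup_{h>0}\{\log h-(h-1)v\}=J(v)$. Hence
\begin{equation}\label{eq:abel}
 \sum_{i=1}^k\big(\log h_i-(h_i-1)e_i\big)\le T(e_1,\dots,e_k).
\end{equation}

Let $F$ be the quantile function of $\mu_w$. The ordered training losses have
the law of $(F(U_i))_{i\le n}$, where $U_i=\Sigma_i/\Sigma_{n+1}$. Take
$g\in\cG$ with $\mu_w(g)<\infty$ and normalize it so that $\mu_w(g)=1$. The
function $h=g\circ F$ has integral one. By convexity of $g$, it is non-increasing
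on an initial subinterval of $(0,1)$ and non-decreasing on the complement;
either part may be empty. Let $j$ be the number of the points $U_1,\dots,U_n$ in
the first part, and put $h_i=h(U_i)$. Then $h\ge h_i$ on $(U_{i-1},U_i)$ for
$i\le j$, and $h\ge h_i$ on $(U_i,U_{i+1})$ for $j<i\le n$. These intervals are
disjoint, so
\[
 \sum_{i\le j}h_iE_i+\sum_{j<i\le n}h_iE_{i+1}\le\Sigma_{n+1}.
\]
It follows that
\[
 \sum_{i=1}^n\log h_i\le\sum_{i\le j}\big(\log h_i-(h_i-1)E_i\big)+E_{j+1}
 +\sum_{j<i\le n}\big(\log h_i-(h_i-1)E_{i+1}\big).
\]
Apply~\eqref{eq:abel} to both sums, reading the second backwards. This gives
\begin{equation}\label{eq:two}
 L(w,S)\le\max_{0\le j\le n}
 \big\{T(E_1,\dots,E_j)+E_{j+1}+T(E_{n+1},\dots,E_{j+2})\big\}.
\end{equation}

\emph{Step 2: summing over the cycles.} Put $\eta=1-1/\theta$,
$\phi_k=\bE e^{\eta Y_k}$, and $a_j=\bE e^{\eta T(E_1,\dots,E_j)}$.
By~\eqref{eq:cycles} and the cycle index formula,
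$\sum_ja_jz^j=\exp(\sum_k\phi_kz^k/k)$ as formal power series. For each $j$, the
three terms in~\eqref{eq:two} are independent, and $\bE e^{\eta E_1}=\theta$.
Bounding the maximum of the exponentials by their sum,
\begin{equation}\label{eq:gf}
 \bE e^{\eta L(w,S)}\le\theta\sum_{j=0}^na_ja_{n-j}
 =\theta\,[z^n]\exp\Big(2\sum_{k\le n}\frac{\phi_kz^k}{k}\Big)
 \le\theta\exp\Big(2\sum_{k\le n}\frac{\phi_k}{k}\Big).
\end{equation}

\emph{Step 3: one cycle.} Let $H(x)=\Gamma(x+1)(e/x)^x$. The gamma integral gives
$\int_0^\infty e^{-xJ(v)}\dd v/v=H(x)/x$ for $x>0$, and $\Sigma_k/k$ has density
\begin{equation}\label{eq:density}
 \frac{k}{H(k)}\,\frac{e^{-kJ(v)}}{v}.
\end{equation}
Therefore $\phi_k=\theta H(k/\theta)/H(k)$.

The digamma function satisfies
$\psi'(x+1)=\sum_{i\ge1}(x+i)^{-2}\le(x+\frac12)^{-1}$. Thus
$\psi(x+1)-\log(x+\frac12)$ decreases to its limit $0$, and
\[
 (\log H)'(x)=\psi(x+1)-\log x\ge\log\Big(1+\frac1{2x}\Big)\ge\frac1{2x+1}.
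\]
So $H(x)/\sqrt{2x+1}$ is non-decreasing, and
\[
 \phi_k\le\theta\sqrt{\frac{2k/\theta+1}{2k+1}}
 \le\sqrt\theta+\frac{\theta}{\sqrt{2k}}.
\]
Since $\sum_kk^{-3/2}<2\sqrt2$, we get
$\sum_{k\le n}\phi_k/k\le\sqrt\theta\log(en)+2\theta$. Inserting this
in~\eqref{eq:gf} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

First let $\cF=\{\Phi_0,\dots,\Phi_k\}$ and put $G=1+\sum_j\Phi_j$. Note that
$x/G(x)$ is bounded. Extend $\D(\rho\Vert\nu)=\rho(\log\frac{\dd\rho}{\dd\nu})$
to finite measures $\nu$; it is convex and non-increasing in $\nu$. Call $\nu$
admissible if $\nu(G)$ and $\D(\rho\Vert\nu)$ are finite. The hypothesis with
$g=G$ shows that $\dd\nu_0=\dd\rho/G$ is admissible. Consider the convex set
\[
 \mathcal A=\big\{(\nu(1),\nu(x),y_0,\dots,y_k,s):\ \nu\text{ admissible},\
 y_j\ge\nu(\Phi_j),\ s\ge\D(\rho\Vert\nu)\big\}.
\]
We claim that its closure contains $(1,R,m_{\Phi_0},\dots,m_{\Phi_k},r)$.

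If not, strict separation gives $g=a+bx+\sum_jc_j\Phi_j$, a number $\tau$, and
$\alpha>0$ such that
\begin{equation}\label{eq:sep}
 \nu(g)+\tau\D(\rho\Vert\nu)\ge\langle g\rangle+\tau r+\alpha
 \qquad\text{for all admissible }\nu .
\end{equation}
Here $c_j,\tau\ge0$, because $y_j$ and $s$ may be increased freely. Taking
$\nu=\nu_0+\lambda\delta_x$ with $\lambda\to\infty$ shows that $g(x)\ge0$ for all
$x$. Add $\alpha'G$ to $g$, where $\alpha'=\alpha/(2\langle G\rangle)$. Now
$g\ge\alpha'G$, and~\eqref{eq:sep} holds with $\alpha/2$. By hypothesis,
$\langle g\rangle>0$. The measure $\dd\nu=\langle g\rangle\,\dd\rho/g$ is
admissible, with $\nu(g)=\langle g\rangle$ and
$\D(\rho\Vert\nu)=\rho(\log g)-\log\langle g\rangle\le r$. This
contradicts~\eqref{eq:sep} and proves the claim.

Take a sequence of measures realizing the claim. Their integrals of $\Phi_0$ are
bounded, so they are tight and $x$ is uniformly integrable. Any weak limit point
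has mass one and mean $R$. It satisfies the other constraints by lower
semicontinuity.

For general $\cF$, consider the solution sets of the finite subfamilies that
contain $\Phi_0$. By the same reasoning they are weakly compact, and they have
the finite intersection property. Any law in their intersection proves the
lemma. \qed

\section{Proof of Theorem~\ref{th:overhead}}\label{app:overhead}

We keep the notation of Appendix~\ref{app:mgf}. Let $\bar E_i$ be the slopes for
$E_1,\dots,E_n$, and put
\[
 T=T(E_1,\dots,E_n),\qquad L'=-\sum_{i=1}^n\log(n\bar E_i/\Sigma_n).
\]
Then $T=L'+Y_n$. The variable $L'$ is a function of $(E_i/\Sigma_n)_{i\le n}$, so
it is independent of $Y_n$. Chernoff's bound gives $\bP[Y_n>y]\le2e^{-y}$.

\emph{Step 1: the assumption bounds the tail of $T$.} A problem with one
hypothesis shows that $\omega\ge0$. For $\lambda>0$, let $L_\lambda$ be the
statistic~\eqref{eq:L} for the loss $e^{\lambda(U-1)}$, where $U$ is uniform on
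$(0,1)$. For $y\in[0,d]$, take $N=\lfloor e^y\rfloor$ hypotheses with independent
losses of this law and a uniform prior. Apply the assumption to the point-mass
posteriors. If $\nu\preceq\mu_w$, the Donsker--Varadhan inequality gives
$L(w,S)\le n\D(\hmu_w\Vert\nu)$. Hence $\bP[L_\lambda\le y+\omega]^N\ge1/2$, and
\begin{equation}\label{eq:taillam}
 \bP[L_\lambda>\omega]\le\tfrac12,\qquad
 \bP[L_\lambda>y+\omega]\le2e^{-y}\quad(0\le y\le d).
\end{equation}

For $b_0>0$ and $b_l\ge0$, the function
$g(x)=b_0+\sum_lb_l(1-xe^{\lambda(1-v_l)})_+$ lies in $\cG$. As
$\lambda\to\infty$, $g(e^{\lambda(v-1)})$ converges boundedly to
$b_0+\sum_lb_l\mathbf 1\{v<v_l\}$. These step functions approximate, in $L^1$ and
at the points $U_i$, the non-increasing function $h$ that equals $1/\bar E_i$ on
$(U_{i-1},U_i]$ and $0$ beyond $U_n$. Summing over the faces gives
$\int h=n/\Sigma_{n+1}\le n/\Sigma_n$. Therefore
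$\liminf_{\lambda\to\infty}L_\lambda\ge L'$, and by Fatou's
lemma~\eqref{eq:taillam} holds for $L'$.

In particular, $\bP[L'>v]\le2e^{\omega-v}$ for all $v\le d$. Conditioning on
$Y_n$,
\begin{equation}\label{eq:upperT}
 e^d\,\bP[T>d]\le2e^{\omega}\,\bE e^{\min\{Y_n,d\}}
 \le2(1+2d)e^\omega\le6ne^\omega .
\end{equation}

\emph{Step 2: the contribution of one cycle.} Change variables to $y=kJ(v)$
in~\eqref{eq:density} and keep only the branch $v<1$. The density of $Y_k$ is
then at least $e^{-y}/(H(k)(1-v))$. We have $H(k)\le e\sqrt k$ and
$1-v\le\min\{1,\sqrt{2y/k}\}$. So this density is at least $e^{-1}$ times the
Gamma$(\frac12)$ density. For $k=1$, it is also at least $e^{-1}$ times the
Gamma$(1)$ density. We will use that a Gamma$(a)$ variable with $a\ge1$ exceeds
$d$ with probability at least $d^{a-1}e^{-d}/\Gamma(a)$.

\emph{Step 3: the three terms.} A uniform permutation of $n$ elements has
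exactly $j$ cycles with probability
$\frac1{j!}\sum_{k_1+\dots+k_j=n}\prod_ik_i^{-1}$. Restricting to
$k_1,\dots,k_{j-1}\le n/j$ bounds this below by $\log^{j-1}(n/j)/(n\,j!)$. For
$2\le j\le\sqrt n$, \eqref{eq:cycles} and Step 2 give
\[
 e^d\,\bP[T>d]\ge\frac{(\frac12\log n)^{j-1}}{n\,j!}\cdot
 \frac{e^{-j}d^{j/2-1}}{\Gamma(j/2)}
 \ge\frac1{n^3}\Big(\frac{\sqrt d\,\log n}{2e\,j^{3/2}}\Big)^j .
\]
For $1\le j\le n-2$, the permutation has exactly $j$ fixed points with
probability at least $1/(3\,j!)$. Keeping only these cycles,
\[
 e^d\,\bP[T>d]\ge\frac{e^{-j}d^{j-1}}{3\,j!\,(j-1)!}
 \ge\frac1{3n}\Big(\frac{d}{ej^2}\Big)^j .
\]
Use $j_1=\lfloor(\sqrt d\log n/(2e^2))^{2/3}\rfloor$ in the first bound and
$j_2=\lfloor\sqrt d/e\rfloor$ in the second. Both are at most $\sqrt n$ for large
$n$, and both make the base at least $e$. With~\eqref{eq:upperT},
\begin{equation}\label{eq:omega}
 \omega\ge j_i-\log(6n^4),\qquad i=1,2 .
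\end{equation}
If $j_1<2$ or $j_2<1$, the corresponding inequality is trivial.

With probability tending to one, the permutation has at least $\frac12\log n$
cycles. By Step 2, each cycle independently contributes at least $1$ to $T$ with
a probability bounded below by an absolute constant. The sequence $Y_n$ is
tight. So there is an absolute $c_1>0$ with $\bP[L'>c_1\log n]\to1$. Since
$\bP[L'>\omega]\le1/2$, we get $\omega\ge c_1\log n$ for large $n$. Together
with~\eqref{eq:omega}, this bounds each of $j_1$, $j_2$, and $\log n$ by an
absolute multiple of $\omega$. \qed

\section{Two counterexamples}\label{app:examples}

\emph{Large losses must be clipped.} Let $p=5$, $m_5=0.12$, and
$\nu=0.8\delta_0+0.1\delta_{0.6}+0.1\delta_{1.01}$. Then $\nu(x^5)<0.113$ and
$\nu(x)=0.161$. Let $\rho$ be $\nu$ conditioned on $x\ne0.6$, and use the
construction of Theorem~\ref{th:converse}(i) with $d=n\log(10/9)$. For large $n$
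we have $\comp'/n<0.12$. The choices $c=1$ and $\gamma=0.12n/\comp'$ then give
$u=0.12$ and $t^\star=1$. Every non-zero training loss exceeds $t^\star$. If such
losses are replaced by zero, as printed in~\cite[Theorem 2]{source}, the bound
equals $0.15<\pop$. The derivation there omits the term $t\,\bP[\ell>t]$ from
$\bE[\ell\,\mathbf 1\{\ell>t\}]$.

\emph{A variance bound for each hypothesis is not enough.} For large $b$, put
$\alpha=\sigma^2/b^2$ and $\nu=\alpha\delta_0+(1-\alpha)\delta_b$. This law has
variance at most $\sigma^2$. Use the same construction with $\rho=\delta_0$ and
$d=n\log(1/\alpha)$. Add a hypothesis whose loss is identically zero, and give it
mass $1-1/d$ under both the prior and the posterior. With probability greater
than $\beta$, we then have $\hmu=\delta_0$ and $\D=1$, while
\[
 \pop=\frac{b(1-\alpha)}{n\log(b^2/\sigma^2)}\longrightarrow\infty
 \qquad\text{as }b\to\infty .
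\]

\end{document}
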